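\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\begin{document}
\title{The constrained minimum output entropy is not additive on separable states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that an increasing convex lower bound to the output entropy of a quantum channel in terms of its input entropy can fail for two copies of the channel even when the input is not entangled.
By an argument of De Palma, Trevisan and Giovannetti, such bounds always extend to inputs diagonal in a tensor product of bases.
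We show that they do not always extend to inputs diagonal in an orthonormal basis of product vectors.
For any $\epsilon>0$ there is a finite-dimensional unital channel that leaves at most a fraction $\epsilon$ of the entropy deficit of every state, while two copies of the channel leave at least $1/40$ of the deficit of a state diagonal in such a basis.
Here the deficit is the relative entropy with respect to the maximally mixed state, and in our example it can be arbitrarily large.
We also prove that affine bounds with slope $\lambda\ge0$ extend to the separable inputs of two copies of every finite-dimensional channel if and only if $\lambda=0$ or $\lambda\ge1$.
Our channels are not Gaussian, and their existence is proven with random matrices.
\end{abstract}
\maketitle

\section{Introduction}
Many converse theorems of information theory require knowing how small the output entropy of a channel can be when its input entropy is fixed \cite{wyner,guha}.
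Since codes act on many uses of the channel, this constrained minimum output entropy (CMOE) must be controlled for tensor powers.
Let $\Phi$ be a quantum channel, let $S$ be the von Neumann entropy, and let $f$ be an increasing convex function such that
\begin{equation}\label{eq:one}
S(\Phi(\hat\rho))\ge f(S(\hat\rho))
\end{equation}
for every state $\hat\rho$.
The additivity problem asks for which states of $n$ copies of the input it follows that
\begin{equation}\label{eq:many}
S\left(\Phi^{\otimes n}(\hat\rho)\right)\ge n\,f\left(S(\hat\rho)/n\right)\;.
\end{equation}

De Palma, Trevisan and Giovannetti \cite{dtg} proved \eqref{eq:many} for quantum-classical and classical-quantum channels.
They deduced it for quantum Gaussian channels when $\hat\rho$ is diagonal in a tensor product of $n$ orthonormal bases (Ref.~\cite{dtg}, Corollary 4 and Theorem 11), and this deduction works for every channel.
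De Palma \cite{dp} later proved \eqref{eq:many} for all the inputs of entanglement-breaking channels.
For Gaussian attenuators and inputs with finite energy, \eqref{eq:many} now follows from the entropy photon-number inequality \cite{epni}; see also Ref.~\cite{beigi}.

For general channels, entangled inputs can violate \eqref{eq:many}.
This follows from Hastings' counterexample to the additivity of the minimum output entropy \cite{hastings}.
Wang \cite{wang}, building on Refs.~\cite{collins,cy}, made the violation arbitrarily large.
Cao \cite{cao} used Hastings' channels to show that the strong data-processing constant of the relative entropy does not tensorize, with a maximally entangled input and an almost pure reference state.

These results leave a gap between the states diagonal in a tensor product of bases and the entangled states.
It is natural to expect that \eqref{eq:many} holds for all the separable states.
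Indeed, it holds when the channel destroys entanglement, and without the entropy constraint separable inputs never help, because the entropy is concave.
Separable states are known to violate some classical entropy inequalities \cite{fanizza}, but we know of no earlier violation of \eqref{eq:many} by a separable state.

In this paper we prove that this expectation is false, even as an approximation.
The violation occurs for states whose eigenvectors are all product vectors, and can be told apart with local measurements and one exchange of classical messages.

In \autoref{sec:bases}, we define the relevant classes of bases, and record how far the argument of Ref.~\cite{dtg} reaches (Theorem \ref{thm:oneway}).

In \autoref{sec:free}, we build unitary matrices labeled by a set of keys in a product of free groups (Theorem \ref{thm:spread}).
The method is that of Refs.~\cite{collins,cy,wang}, with a different set of keys and with an additional control on tensor powers.

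In \autoref{sec:channel}, we define our channel and bound its output entropy (Theorem \ref{thm:onecopy}).
The input is a classical vector together with a qudit.
The channel encrypts the qudit with a random key, rotates the vector with the same key, and encodes the rotated vector in a state with few photons per mode.

In \autoref{sec:two}, we feed two copies of the channel with qudits that are bilinear functions of the two classical vectors (Theorem \ref{thm:twocopy}).
The output then lies in a subspace that depends on the two keys only through their product.
Counterexamples to additivity usually obtain such a coincidence from a maximally entangled state.
Here the contraction of two classical vectors takes its place, and this is the main new idea.

In \autoref{sec:main}, we prove the main results.
For any $\epsilon>0$ there is a finite-dimensional unital channel whose strong data-processing constant at the maximally mixed state is at most $\epsilon$, while for two copies it is at least $1/40$ already on separable inputs (Theorem \ref{thm:main}).
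Moreover, among the affine functions $f$ with nonnegative slope, a separable violation for two copies is possible exactly when the slope lies strictly between $0$ and $1$ (Theorem \ref{thm:slopes}).

We draw our conclusions in \autoref{sec:concl}, and prove three auxiliary Lemmas in Appendix \ref{app:lem}.

\section{Bases of product vectors}\label{sec:bases}
All quantum systems are finite-dimensional, $|A|$ is the dimension of the system $A$, and $H$ is the Shannon entropy.
The symbol $\E$ denotes an average, which is uniform unless stated otherwise.
The operator norm is $\|\cdot\|$, and for an operator $\hat O$ on $A$ we put
\begin{equation}
\|\hat O\|_p:=\left(\Tr|\hat O|^p/|A|\right)^{1/p}\;.
\end{equation}
\begin{defn}[entropy deficit]
The entropy deficit of a state $\hat\rho$ of $A$ is its relative entropy with respect to the maximally mixed state,
\begin{equation}
\Delta(\hat\rho):=\ln|A|-S(\hat\rho)\;.
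\end{equation}
\end{defn}
\begin{defn}[bases of product vectors]
An orthonormal basis of a bipartite system is a \emph{basis of product vectors} if each of its elements is a tensor product.
It is \emph{one-way} if it has the form $\{|\chi_x\rangle\otimes|\phi_{x,y}\rangle\}_{x,y}$, where $\{|\chi_x\rangle\}_x$ is an orthonormal basis, and so is $\{|\phi_{x,y}\rangle\}_y$ for each $x$.
\end{defn}
The bases considered in Ref.~\cite{dtg} are the one-way bases where $|\phi_{x,y}\rangle$ does not depend on $x$.
There are bases of product vectors that are not one-way \cite{domino}, and a state diagonal in any of them is still separable.
The argument of Ref.~\cite{dtg} covers all the one-way bases:
\begin{thm}[CMOE additivity: one-way bases \cite{dtg}]\label{thm:oneway}
If \eqref{eq:one} holds for every state with $f$ convex, then \eqref{eq:many} holds for $n=2$ and every $\hat\rho$ diagonal in a one-way basis.
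\begin{proof}
We write $\hat\rho=\sum_xp_x\,|\chi_x\rangle\langle\chi_x|\otimes\hat\rho_x$, so that $S(\hat\rho)=H(p)+\sum_xp_xS(\hat\rho_x)$.
Let $A_1,A_2$ be the inputs and $B_1,B_2$ the outputs.
Data processing and the convexity of $f$ give
\begin{equation}
S(B_1B_2)\ge S(B_1)+S(B_2|A_1)\ge f(H(p))+\sum_xp_x\,f(S(\hat\rho_x))\ge2f(S(\hat\rho)/2)\;.
\end{equation}
\end{proof}
\end{thm}

\section{Spreading families of unitary matrices}\label{sec:free}
For a matrix $U$ with complex conjugate $\bar U$ we put $U^{a,b}:=U^{\otimes a}\otimes\bar U^{\otimes b}$.
We use the same notation for group representations.
\begin{defn}[spreading family]
A finite family $(U_j,V_j)_{j\in J}$ of pairs of unitary matrices is \emph{$(M,\theta)$-spreading} if, for any $0\le a,b,a',b'\le M$ with $a\ne b$, the matrices $T_j=U_j^{a,b}\otimes V_j^{a',b'}$ satisfy
\begin{equation}\label{eq:spread}
\E_{j,l\in J}\left|\Tr\left[Z\,T_j^\dag T_l\right]\right|^2\le\theta\qquad\text{whenever }\Tr|Z|\le1\;.
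\end{equation}
\end{defn}

Let $F_K$ be the free group with generators $g_1,\ldots,g_K$ and identity $e$, where $K\ge2$.
Let $|w|$ be the length of the reduced word $w$, and let $\Lambda$ be the left regular representation on $\ell^2(F_K)$.
We need two known results.
\begin{thm}[Haagerup's inequality \cite{haagerup}]\label{thm:haagerup}
For any $\ell\ge0$ and any complex numbers $z_w$,
\begin{equation}
\Big\|\sum_{|w|=\ell}z_w\,\Lambda(w)\Big\|^2\le(\ell+1)^2\sum_{|w|=\ell}|z_w|^2\;.
\end{equation}
\end{thm}
Let $\sigma$ be a unitary representation of $F_K$ on $\C^n$.
We denote with $[\sigma^{a,b}]$ the restriction of $\sigma^{a,b}$ to the orthogonal complement of the vectors fixed by $U^{a,b}$ for every $n\times n$ unitary $U$.
If $a\ne b$ there is no such nonzero vector, as we see taking $U$ to be a phase, and $[\sigma^{a,b}]=\sigma^{a,b}$.
\begin{thm}[strong asymptotic freeness of tensor powers; Ref.~\cite{bc}, Theorem 2 and Corollary 3]\label{thm:bc}
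Let $\sigma_n$ send $g_1,\ldots,g_K$ to independent Haar-distributed $n\times n$ unitary matrices.
For any fixed $(a,b)\ne(0,0)$ and any fixed finite family of square matrices $C_w$ of the same size, almost surely
\begin{equation}
\lim_{n\to\infty}\Big\|\sum_wC_w\otimes[\sigma_n^{a,b}](w)\Big\|=\Big\|\sum_wC_w\otimes\Lambda(w)\Big\|\;.
\end{equation}
\end{thm}

Let $r$ be even.
Our set of keys $J\subset F_K^r$ consists of the $r$-tuples with $r/2$ entries equal to $e$ and $r/2$ entries in $\{g_1,\ldots,g_K\}$.
Its size and two further parameters are
\begin{equation}\label{eq:theta}
|J|=\binom r{r/2}K^{r/2}\;,\qquad\kappa:=1+\frac5{2\sqrt K}+\frac5K\;,\qquad\theta:=\frac{K^{r/2}\,(2\kappa)^r}{|J|^2}\;.
\end{equation}
Let $j,l\in J$ be independent and uniform.
Each entry of $jl$ equals $e$ with probability $1/4$, each generator with probability $1/(2K)$, and each ordered product of two generators with probability $1/(4K^2)$.
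The subadditivity of the entropy gives
\begin{equation}\label{eq:Hjl}
H(jl)\le r\left(\ln(4K)-\tfrac12\ln2\right)\;.
\end{equation}
The saving $\frac12\ln2$ arises because an entry of length one does not tell which key it came from.
Coincidences among products of unitary matrices also drive the entangled counterexamples of Refs.~\cite{hastings,collins,zhen}.

\begin{thm}[existence of spreading families]\label{thm:spread}
For any $K\ge2$, any even $r$ and any $M$, there are an integer $D$ and two unitary representations $\gamma\mapsto U_\gamma$ and $\gamma\mapsto V_\gamma$ of $F_K^r$ on $\C^D$ such that both
\begin{equation}\label{eq:families}
(U_j,V_j)_{j\in J}\qquad\text{and}\qquad(V_j^T,U_j^T)_{j\in J}
\end{equation}
are $(M,\theta)$-spreading, with $\theta$ as in \eqref{eq:theta}.
\begin{proof}
All the exponents $a,b,a',b'$ below lie between $0$ and $M$.
We put $(c_0,c_1,c_2)=(1,5,10)$, and call a unitary representation $\Pi$ of $F_K$ \emph{$E$-good} if
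\begin{equation}\label{eq:good}
\Big\|\sum_{|w|=\ell}C_w\otimes\Pi(w)\Big\|^2\le c_\ell\sum_{|w|=\ell}\|C_w\|^2\;,\qquad\ell=0,1,2\;,
\end{equation}
for all square matrices $C_w$ of a common size at most $E$.
The case $\ell=0$ is trivial.

We first consider one free group.
Since the $\Lambda(w)$ have nonnegative entries, we have $\|\sum_wC_w\otimes\Lambda(w)\|\le\|\sum_w\|C_w\|\,\Lambda(w)\|$.
From Theorem \ref{thm:haagerup}, $\Lambda$ then satisfies \eqref{eq:good} with $4$ and $9$ in place of $5$ and $10$.
We apply Theorem \ref{thm:bc} to the points of a finite $\delta$-net of the unit sphere of the norm $(\sum_w\|C_w\|^2)^{1/2}$ on tuples of $E\times E$ matrices.
The maximum of a seminorm on the sphere is at most $1/(1-\delta)$ times its maximum on the net.
Taking $\delta$ small and then $n$ large, we get for any $E$ a finite-dimensional $\sigma$ such that all the $[\sigma^{a,b}]$ are $E$-good.

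We choose a second representation $\sigma'$ in the same way, with $E\,(\dim\sigma)^{2M}$ in place of $E$.
Then,
\begin{equation}\label{eq:pair}
\sigma^{a,b}\otimes\sigma'^{\,a',b'}\text{ is $E$-good whenever }(a,a')\ne(b,b')\;.
\end{equation}
Indeed, this representation is the direct sum of $\sigma^{a,b}\otimes[\sigma'^{\,a',b'}]$ and of copies of $\sigma^{a,b}$.
The first summand is $E$-good, because the unitary matrices $\sigma^{a,b}(w)$ can be absorbed in the $C_w$.
The other summands are present only if $a'=b'$.
In this case $a\ne b$, and they are $E$-good too.

We now consider $r$ free groups.
For $i=1,\ldots,r$ in turn, we choose $\sigma_i,\sigma_i'$ satisfying \eqref{eq:pair} with $E=\prod_{i'<i}(\dim\sigma_{i'}\,\dim\sigma'_{i'})^{2M}$.
On the tensor product $\C^D$ of the spaces of all these representations we define
\begin{equation}
U_\gamma:=\bigotimes_{i=1}^r\left(\sigma_i(\gamma_i)\otimes\mathbb I\right)\;,\qquad V_\gamma:=\bigotimes_{i=1}^r\left(\mathbb I\otimes\sigma'_i(\gamma_i)\right)\;.
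\end{equation}
Let $(a,a')\ne(b,b')$ and $T_\gamma=U_\gamma^{a,b}\otimes V_\gamma^{a',b'}$.
Up to multiplicity, $T$ is the tensor product of $r$ representations of the form \eqref{eq:pair}.
We fix $\ell_1,\ldots,\ell_r\in\{0,1,2\}$, and let $\gamma$ run over the tuples with $|\gamma_i|=\ell_i$ for all $i$.
Applying \eqref{eq:good} to the factors $r,r-1,\ldots,1$ in this order, we get $\|\sum_\gamma z_\gamma T_\gamma\|^2\le c_{\ell_1}\cdots c_{\ell_r}\sum_\gamma|z_\gamma|^2$ for any complex numbers $z_\gamma$.
The choice $z_\gamma=\overline{\Tr[Z\,T_\gamma]}$ gives
\begin{equation}\label{eq:pattern}
\sum_{\gamma:\;|\gamma_i|=\ell_i}\left|\Tr[Z\,T_\gamma]\right|^2\le c_{\ell_1}\cdots c_{\ell_r}\qquad\text{whenever }\Tr|Z|\le1\;.
\end{equation}

Finally, we sum over the keys.
We give to the elements of $\Sigma=\{e,g_1,\ldots,g_K\}$ the weights $\nu(e)=1$ and $\nu(g_i)=K^{-1/2}$.
The sum of $\nu(g)\,\nu(g')$ over the pairs in $\Sigma^2$ with $g^{-1}g'=w$ is at most $2$, $K^{-1/2}$ and $K^{-1}$ for $|w|=0$, $1$ and $2$, respectively, and vanishes for longer words.
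For $j,l\in J$ we have $\prod_i\nu(j_i)\,\nu(l_i)=K^{-r/2}$.
Hence, from \eqref{eq:pattern},
\begin{align}
\sum_{j,l\in J}\left|\Tr[Z\,T_{j^{-1}l}]\right|^2&\le K^{r/2}\sum_{j,l\in\Sigma^r}\left|\Tr[Z\,T_{j^{-1}l}]\right|^2\prod_{i=1}^r\nu(j_i)\,\nu(l_i)\nonumber\\
&\le K^{r/2}\left(2+\frac5{\sqrt K}+\frac{10}K\right)^r=\theta\,|J|^2\;.
\end{align}
The case $a\ne b$ is the claim for the first family.
For the second family we use the case $a'\ne b'$ and the identity $\Tr[Z\,(T_j^T)^\dag\,T_l^T]=\Tr[Z^T\,T_{lj^{-1}}]$.
The count of the weights is the same for the equation $g'g^{-1}=w$.
\end{proof}
\end{thm}

\section{One copy of the channel}\label{sec:channel}
We fix $K\ge2^{12}$ and an even integer $q\ge2$.
Let $r$ be even and so large that $\kappa^r\ge4q$ and $\theta\le1/2$.
Since $\theta$ does not depend on $M$, we can apply Theorem \ref{thm:spread} with $M:=\lfloor\log_2(1/\theta)\rfloor$.
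We put
\begin{equation}
d:=2^M\;,\qquad N:=(d+1)\,D\;,\qquad k:=\left\lfloor\frac N{32\,q^3}\right\rfloor\;.
\end{equation}
From \eqref{eq:theta} and $2^r/(r+1)\le\binom r{r/2}\le2^r$ we get
\begin{equation}\label{eq:sizes}
\theta\le\frac1d\;,\qquad4q\,d\le|J|\le(4K)^{r/2}\;,\qquad2\ln d=r\left(\ln(4K)-2\ln\kappa\right)+O(\ln r)\;.
\end{equation}
Here and below, the constants in $O(\ln r)$ depend only on $K$ and $q$.

The channel is made of the following ingredients.
\begin{itemize}
\item The space $\Sym^k(\C^N)$ of $k$ photons in $N$ modes, with dimension $N_k:=\binom{N+k-1}k$.
For a unit vector $x\in\C^N$ we put $|\psi_x\rangle:=x^{\otimes k}$.
If $\mathrm dx$ is the uniform probability measure on the unit sphere, we have $\int|\psi_x\rangle\langle\psi_x|\,\mathrm dx=\hat{\mathbb I}/N_k$.
\item A finite set $\mathcal X$ of unit vectors of $\C^N$ such that $\E_{x\in\mathcal X}$ and $\int\mathrm dx$ agree on all the polynomials in $x,\bar x$ of degree at most $\max\{2kq,8\}$.
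Such sets exist for any dimension and degree \cite{sz}.
We denote with $\{|x\rangle\}_{x\in\mathcal X}$ the standard orthonormal basis of $\C^{\mathcal X}$.
\item The real Pauli group $\mathcal P$ on $\C^d=(\C^2)^{\otimes M}$, made of the tensor products of $\mathbb I$, $\sigma_x$, $\sigma_z$ and $\sigma_x\sigma_z$, with both signs.
For any $d\times d$ matrix $Z$,
\begin{equation}\label{eq:pauli}
\E_{u\in\mathcal P}\;u\,Z\,u^\dag=\frac{\Tr Z}d\;\mathbb I\;,\qquad\E_{u\in\mathcal P}\left|\Tr[u\,Z]\right|^2=\frac{\Tr[Z^\dag Z]}d\;.
\end{equation}
\item For $j\in J$ and $u\in\mathcal P$, the unitary matrices on $\C^N=(\C^d\otimes\C^D)\oplus\C^D$
\begin{equation}\label{eq:G}
G^{(0)}_{j,u}:=(u\otimes U_j)\oplus V_j\;,\qquad G^{(1)}_{j,u}:=(u\otimes V_j^T)\oplus U_j^T\;.
\end{equation}
\end{itemize}
\begin{defn}[the channel]\label{defn:Phi}
The input $A$ and the output $B$ have Hilbert spaces
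\begin{equation}
\mathcal H_A=\C^2\otimes\C^{\mathcal X}\otimes\C^d\;,\qquad\mathcal H_B=\C^{\mathcal P^J}\otimes\Sym^k(\C^N)\otimes\C^d\;.
\end{equation}
Let $\hat\rho_{s,x}=\langle s,x|\hat\rho|s,x\rangle$ be the $d\times d$ diagonal blocks of the input.
We define
\begin{equation}
\Phi(\hat\rho):=\sum_{s\in\{0,1\}}\sum_{x\in\mathcal X}\E_{\mathbf u,j}\;|\mathbf u\rangle\langle\mathbf u|\otimes|\psi_{\tilde x}\rangle\langle\psi_{\tilde x}|\otimes u_j\,\hat\rho_{s,x}\,u_j^\dag\;,\qquad\tilde x:=G^{(s)}_{j,u_j}\,x\;,
\end{equation}
where $\mathbf u=(u_j)_{j\in J}\in\mathcal P^J$ and $j\in J$ are independent and uniform.
\end{defn}
The list $\mathbf u$ is part of the output, while the key $j$ is not.
The photons serve as a weak quantum reference frame \cite{frames} for $\tilde x$.
The bit $s$ merges two channels into one, as in Refs.~\cite{fw,wang}.
From the choice of $\mathcal X$, $\Phi$ sends the maximally mixed state of $A$ to that of $B$.

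\begin{thm}[CMOE bound for one copy]\label{thm:onecopy}
For any state $\hat\rho$ of $A$, the channel of Definition \ref{defn:Phi} satisfies
\begin{equation}
\Delta(\Phi(\hat\rho))\le\frac2q\,\Delta(\hat\rho)\;.
\end{equation}
\begin{proof}
The main part of the proof is the following bound for the adjoint map:
\begin{equation}\label{eq:traceless}
\|\Phi^\dag(\hat O)\|_q\le q^{-1/2}\,\|\hat O\|_2\qquad\text{whenever }\Tr\hat O=0\;.
\end{equation}
The operator $\Phi^\dag(\hat O)$ is block diagonal in $s$ and $x$, so it is enough to prove \eqref{eq:traceless} for each $s$ separately.
We treat $s=0$ and drop the superscript.
We will use only that the first family in \eqref{eq:families} is spreading, hence the proof for $s=1$ is the same.

\emph{Step 1: different keys give almost orthogonal vectors.}
Let $0\le n,n'\le M$, and let $Q_j:=u_j\otimes G_{j,u_j}^{n,n'}$.
We claim that for any unit vector $\xi$
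\begin{equation}\label{eq:overlap}
\E_{\mathbf u,j,l}\left|\langle Q_j\xi,\,Q_l\xi\rangle\right|^2\le\frac2d\;.
\end{equation}
We expand the direct sums in \eqref{eq:G} and recall that $u_j$ is real.
In a decomposition that depends neither on $j$ nor on $\mathbf u$, the matrix $Q_j$ is a direct sum of blocks
\begin{equation}
u_j^{\otimes(1+a+b)}\otimes T_j\;,\qquad T_j=U_j^{a,b}\otimes V_j^{n-a,\,n'-b}\;.
\end{equation}
From the convexity of $|\cdot|^2$, we can assume that $\xi$ lies in one block.
The terms with $j=l$ contribute $1/|J|\le1/d$.
For $j\ne l$ the matrix $u_j^\dag u_l$ is uniform in $\mathcal P$, so the other terms contribute at most
\begin{equation}\label{eq:offdiag}
\E_{u\in\mathcal P}\;\E_{j,l}\left|\left\langle\xi,\left(u^{\otimes(1+a+b)}\otimes T_j^\dag T_l\right)\xi\right\rangle\right|^2\;.
\end{equation}
There are two cases.
\begin{itemize}
\item If $a\ne b$, we fix $u$.
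The scalar product equals $\Tr[Z\,T_j^\dag T_l]$, where $Z$ is a partial trace of $(u^{\otimes(1+a+b)}\otimes\mathbb I)\,\xi\xi^\dag$ and $\Tr|Z|\le1$.
From \eqref{eq:spread}, the quantity \eqref{eq:offdiag} is at most $\theta\le1/d$.
\item If $a=b$, we fix $j$ and $l$.
Since $\Tr u\in\{0,\pm d\}$, the representation $u\mapsto u^{\otimes(1+2a)}$ of $\mathcal P$ has character $d^{2a}\Tr u$, and is unitarily equivalent to $u\mapsto u\otimes\mathbb I$.
The scalar product then equals $\Tr[u\,Z]$ for a matrix $Z$ independent of $u$ with $\Tr|Z|\le1$.
From \eqref{eq:pauli}, the quantity \eqref{eq:offdiag} is again at most $1/d$.
\end{itemize}
This proves \eqref{eq:overlap}.

\emph{Step 2: expansion in spherical harmonics.}
Let $\hat O_{\mathbf u}=\langle\mathbf u|\hat O|\mathbf u\rangle$, so that $\E_{\mathbf u}\|\hat O_{\mathbf u}\|_2^2\le\|\hat O\|_2^2$.
The block of $\Phi^\dag(\hat O)$ labeled by $x$ is the $d\times d$ matrix
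\begin{equation}\label{eq:F}
F(x)=\E_{\mathbf u,j}\;u_j^\dag\,\varphi_{\mathbf u}(G_{j,u_j}x)\,u_j\;,\qquad\varphi_{\mathbf u}(x):=\langle\psi_x|\hat O_{\mathbf u}|\psi_x\rangle\;.
\end{equation}
For matrix-valued functions on the sphere we put $\|F\|_p^p:=\int\|F(x)\|_p^p\,\mathrm dx$.
Since $q$ is even, $\Tr|F(x)|^q$ is a polynomial of degree $2kq$, and its average over $\mathcal X$ equals its integral.
We must therefore bound $\|F\|_q$.

From Lemma \ref{lem:berezin} of Appendix \ref{app:lem}, on the sphere $\varphi_{\mathbf u}=\sum_{m=0}^k\varphi_{\mathbf u,m}$, where $\varphi_{\mathbf u,m}$ is harmonic of bidegree $(m,m)$ and
\begin{equation}\label{eq:decay}
\E_{\mathbf u}\|\varphi_{\mathbf u,m}\|_2^2\le(32\,q^3)^{-m}\,\|\hat O\|_2^2\;.
\end{equation}
Let $F_m$ be obtained replacing $\varphi_{\mathbf u}$ with $\varphi_{\mathbf u,m}$ in \eqref{eq:F}.
It is harmonic of bidegree $(m,m)$, and $F=\sum_mF_m$.

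\emph{Step 3: the terms with $m\ge1$.}
Let $\tau$ and $\tau_{\mathbf u}$ be the coefficient tensors of $F_m$ and $\varphi_{\mathbf u,m}$.
These tensors, their flattenings and their norms $\|\cdot\|_{\mathrm E}$ and $\|\cdot\|_\flat$ are defined in Appendix \ref{app:lem}.
We have
\begin{equation}
\tau=\E_{\mathbf u,j}\;R_j^\dag\,\tau_{\mathbf u}\;,\qquad R_j:=u_j\otimes u_j\otimes\bar G_{j,u_j}^{\otimes m}\otimes G_{j,u_j}^{\otimes m}\;.
\end{equation}
Any flattening separates the two matrix indices.
It then splits $R_j$ as $Q_j\otimes Q_j'$, where each factor has the form $u_j\otimes G_{j,u_j}^{n,n'}$ for some $n,n'\le m$.
For unit vectors $\xi$ and $\zeta$ on the two sides of the flattening, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
|\langle\xi\otimes\zeta,\tau\rangle|^2&=\left|\E_{\mathbf u}\left\langle\E_j\,Q_j\xi\otimes Q'_j\zeta,\;\tau_{\mathbf u}\right\rangle\right|^2\nonumber\\
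&\le\left(\E_{\mathbf u,j,l}\,\langle Q_j\xi,Q_l\xi\rangle\,\langle Q'_j\zeta,Q'_l\zeta\rangle\right)\E_{\mathbf u}\|\tau_{\mathbf u}\|_{\mathrm E}^2\;.
\end{align}
If $m\le M$, the first factor is at most $2/d$, from \eqref{eq:overlap} and the Cauchy--Schwarz inequality again.
If $m>M$, it is at most $1=2^M/d$.
In both cases it is at most $2^m/d$, hence $\|\tau\|_\flat^2\le2^m\,\E_{\mathbf u}\|\tau_{\mathbf u}\|_{\mathrm E}^2/d$.
Lemma \ref{lem:chaos} of Appendix \ref{app:lem} and \eqref{eq:decay} now give
\begin{equation}
\|F_m\|_q\le q^m\,2^{m/2}\left(\E_{\mathbf u}\|\varphi_{\mathbf u,m}\|_2^2\right)^{1/2}\le(4\sqrt q)^{-m}\,\|\hat O\|_2\;,
\end{equation}
and therefore
\begin{equation}\label{eq:high}
\sum_{m\ge1}\|F_m\|_q\le\frac{\|\hat O\|_2}{2\sqrt q}\;.
\end{equation}

\emph{Step 4: the term with $m=0$.}
The constant matrix $F_0$ has trace $\E_{\mathbf u}\Tr\hat O_{\mathbf u}/N_k=0$.
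From \eqref{eq:pauli}, the $|J|$ independent random matrices $u_jF_0u_j^\dag$ have zero mean, so that $\E_{\mathbf u}\|\E_j\,u_jF_0u_j^\dag\|_{\mathrm E}^2=\|F_0\|_{\mathrm E}^2/|J|$.
Hence,
\begin{equation}
\|F_0\|_{\mathrm E}^2=\E_{\mathbf u}\left\langle\E_j\,u_jF_0u_j^\dag,\;\varphi_{\mathbf u,0}\right\rangle\le\frac{\|F_0\|_{\mathrm E}}{\sqrt{|J|}}\;\sqrt d\;\|\hat O\|_2\;.
\end{equation}
With \eqref{eq:sizes} we get $\|F_0\|_q\le\|F_0\|_{\mathrm E}\le\|\hat O\|_2/(2\sqrt q)$.
Together with \eqref{eq:high}, this proves \eqref{eq:traceless}.

\emph{Step 5: from norms to entropies.}
Let $\hat O=c\,\hat{\mathbb I}+\hat O_0$ be Hermitian, with $\Tr\hat O_0=0$.
The operator $\Phi^\dag(\hat O_0)$ is Hermitian, and it is traceless because $\Phi$ preserves the maximally mixed state.
We apply Lemma \ref{lem:smooth} of Appendix \ref{app:lem} to its eigenvalues, and get from \eqref{eq:traceless}
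\begin{equation}\label{eq:hyper}
\|\Phi^\dag(\hat O)\|_q^2\le c^2+(q-1)\,\|\Phi^\dag(\hat O_0)\|_q^2\le c^2+\|\hat O_0\|_2^2=\|\hat O\|_2^2\;.
\end{equation}
We conclude with the standard passage from hypercontractivity to entropy contraction \cite{ag,bsw}.
By continuity we can assume $\hat\rho>0$, and then $\Phi(\hat\rho)>0$.
We choose $\hat O=(|B|\,\Phi(\hat\rho))^{1/2}$, so that $\|\hat O\|_2=1$, and $\hat\omega:=\Phi^\dag(\hat O)^q/|A|$ has trace at most $1$ by \eqref{eq:hyper}.
Then,
\begin{equation}
\Delta(\Phi(\hat\rho))=2\Tr\left[\hat\rho\;\Phi^\dag(\ln\hat O)\right]\overset{(a)}{\le}2\Tr\left[\hat\rho\ln\Phi^\dag(\hat O)\right]=\frac2q\left(\ln|A|+\Tr[\hat\rho\ln\hat\omega]\right)\overset{(b)}{\le}\frac2q\,\Delta(\hat\rho)\;,
\end{equation}
where $(a)$ is the operator Jensen inequality for the unital positive map $\Phi^\dag$ \cite{choi}, and $(b)$ is the nonnegativity of the relative entropy.
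\end{proof}
\end{thm}

\section{Two copies of the channel}\label{sec:two}
We write the vectors of $\C^N$ as $x=(X,x')$ and $y=(Y,y')$, where $X,Y$ are $d\times D$ matrices and $x',y'\in\C^D$.
The matrices \eqref{eq:G} act as
\begin{equation}\label{eq:action}
G^{(0)}_{j,u}\,x=\left(u\,X\,U_j^T,\;V_j\,x'\right)\;,\qquad G^{(1)}_{l,v}\,y=\left(v\,Y\,V_l,\;U_l^T\,y'\right)\;.
\end{equation}
\begin{defn}[the input state]\label{defn:rho}
We denote with $\hat\rho_\star$ the state of two copies of $A$ proportional to
\begin{equation}
\sum_{x,y\in\mathcal X}\Big(|0,x\rangle\langle0,x|\otimes|Xy'\rangle\langle Xy'|\Big)\otimes\Big(|1,y\rangle\langle1,y|\otimes|Yx'\rangle\langle Yx'|\Big)\;,
\end{equation}
where $|Xy'\rangle$ and $|Yx'\rangle$ are the unnormalized vectors $Xy'$ and $Yx'$ of $\C^d$.
\end{defn}
\begin{rem}\label{rem:basis}
The state $\hat\rho_\star$ is diagonal in a basis of product vectors.
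To build it, we choose an orthonormal basis of each qudit for every pair of classical labels.
For the labels $(0,x)$ and $(1,y)$, we choose bases that contain the directions of $Xy'$ and $Yx'$ whenever these vectors are nonzero.
Two parties can measure in the resulting basis by reading their labels, exchanging them, and then measuring their qudits.
\end{rem}
\begin{thm}[entropy deficits for two copies]\label{thm:twocopy}
For fixed $K$ and $q$ and $r\to\infty$, the channel of Definition \ref{defn:Phi} and the state of Definition \ref{defn:rho} satisfy
\begin{subequations}
\begin{align}
\Delta(\hat\rho_\star)&=r\left(\ln(4K)-2\ln\kappa\right)+O(\ln r)\;,\label{eq:D0}\\
\Delta\left((\Phi\otimes\mathrm{id})(\hat\rho_\star)\right)&\ge\tfrac12\,\Delta(\hat\rho_\star)-r\ln\kappa-O(\ln r)\;,\label{eq:D1}\\
\Delta\left(\Phi^{\otimes2}(\hat\rho_\star)\right)&\ge r\left(\tfrac12\ln2-2\ln\kappa\right)-O(\ln r)\;.\label{eq:D2}
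\end{align}
\end{subequations}
The bound \eqref{eq:D1} holds also for $\mathrm{id}\otimes\Phi$.
\begin{proof}
We start with \eqref{eq:D0}.
We have $S(\hat\rho_\star)=H(p)$, where $p$ is the probability distribution on $\mathcal X^2$ proportional to $W(x,y):=|Xy'|^2\,|Yx'|^2$.
The vector $Xy'\otimes Yx'$ is a linear function of $x^{\otimes2}\otimes y^{\otimes2}$.
Hence, $W$ is the expectation value on $x^{\otimes2}\otimes y^{\otimes2}$ of a nonzero positive semidefinite operator $P$ on $\Sym^2(\C^N)^{\otimes2}$.
The average of $(xx^\dag)^{\otimes n}$ over $\mathcal X$ is the projector onto $\Sym^n(\C^N)$ divided by $N_n$ for $n\le4$, so that
\begin{equation}
\E\,W=\frac{\Tr P}{N_2^2}>0\;,\qquad\E\,W^2\le\frac{(\Tr P)^2}{N_4^2}\le36\,(\E\,W)^2\;,
\end{equation}
where we have used $N_2^2\le6N_4$.
From Jensen's inequality,
\begin{equation}
0\le2\ln|\mathcal X|-H(p)\le\ln\frac{\E\,W^2}{(\E\,W)^2}\le\ln36\;.
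\end{equation}
Since $|A|=2\,|\mathcal X|\,d$, we get $2\ln(2d)\le\Delta(\hat\rho_\star)\le2\ln(12d)$, and \eqref{eq:D0} follows from \eqref{eq:sizes}.

For the other two bounds we use the following fact.
If a state is a mixture with weights $\mu$ of states of rank at most $n$, its entropy is at most $H(\mu)+\ln n$.
We also use that, since $k+1>N/(32\,q^3)$,
\begin{equation}\label{eq:ratio}
\frac{N_{k+2}}{N_k}=\frac{(N+k)(N+k+1)}{(k+1)(k+2)}\le\left(1+32\,q^3\right)^2\;.
\end{equation}

Let us prove \eqref{eq:D2}.
We fix the random choices $\mathbf u,j$ of the first channel and $\mathbf v,l$ of the second.
We put
\begin{equation}
\tilde x=(\tilde X,\tilde x'):=G^{(0)}_{j,u_j}\,x\;,\qquad\tilde y=(\tilde Y,\tilde y'):=G^{(1)}_{l,v_l}\,y\;.
\end{equation}
Since $U$ and $V$ are representations, \eqref{eq:action} gives for the two output qudits
\begin{equation}\label{eq:key}
u_j\,X\,y'=\tilde X\,\bar U_j\,\bar U_l\,\tilde y'=\tilde X\,\bar U_{jl}\,\tilde y'\;,\qquad v_l\,Y\,x'=\tilde Y\,V_l^\dag\,V_j^\dag\,\tilde x'=\tilde Y\,V_{jl}^\dag\,\tilde x'\;.
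\end{equation}
The joint state of the photons and of the qudits is then supported on the span of the vectors
\begin{equation}
\tilde x^{\otimes k}\otimes\left(\tilde X\,\bar U_{jl}\,\tilde y'\right)\otimes\tilde y^{\otimes k}\otimes\left(\tilde Y\,V_{jl}^\dag\,\tilde x'\right)\;.
\end{equation}
Each of them is the image of $\tilde x^{\otimes(k+2)}\otimes\tilde y^{\otimes(k+2)}$ under a linear map that depends only on the product $jl$.
They therefore lie in a subspace of dimension at most $N_{k+2}^2$ that depends only on $jl$.
Grouping the terms of the output according to $\mathbf u$, $\mathbf v$ and $jl$, we get
\begin{equation}
S\left(\Phi^{\otimes2}(\hat\rho_\star)\right)\le2\ln|\mathcal P^J|+H(jl)+2\ln N_{k+2}\;.
\end{equation}
Since $|B|=|\mathcal P^J|\,N_k\,d$, the bound \eqref{eq:ratio} gives
\begin{equation}
\Delta\left(\Phi^{\otimes2}(\hat\rho_\star)\right)\ge2\ln d-H(jl)-4\ln\left(1+32\,q^3\right)\;,
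\end{equation}
and \eqref{eq:D2} follows from \eqref{eq:Hjl} and \eqref{eq:sizes}.

Finally, let only the first channel act, and let us fix $\mathbf u$, $j$ and $y$.
The vector $\tilde x^{\otimes k}\otimes u_jXy'\otimes Yx'$ is a linear function of $x^{\otimes(k+2)}$, hence
\begin{equation}
S\left((\Phi\otimes\mathrm{id})(\hat\rho_\star)\right)\le\ln|\mathcal P^J|+\ln|J|+\ln|\mathcal X|+\ln N_{k+2}\;.
\end{equation}
The deficit is then at least $2\ln d-\ln|J|-2\ln(1+32\,q^3)$, and \eqref{eq:D1} follows from \eqref{eq:sizes} and \eqref{eq:D0}.
Exchanging $x$ and $y$ gives the bound for $\mathrm{id}\otimes\Phi$.
\end{proof}
\end{thm}
\begin{rem}
The two bounds are compatible because of the different roles of the photon density $k/N$.
In \eqref{eq:decay}, it damps each harmonic by a power of $k/N$.
In \eqref{eq:ratio}, it costs an entropy of order $\ln(N/k)$, which does not grow with $r$.
The dimension $D$, over which we have no control, enters neither bound.
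\end{rem}

\section{Non-additivity of constrained minimum output entropy}\label{sec:main}
We can now prove that Theorem \ref{thm:oneway} does not extend to general bases of product vectors.
\begin{thm}[CMOE non-additivity: bases of product vectors]\label{thm:main}
For any $0<\epsilon<1$ and any $C>0$ there is a unital channel $\Theta$ on a finite-dimensional system such that
\begin{equation}\label{eq:main1}
\Delta(\Theta(\hat\rho))\le\epsilon\,\Delta(\hat\rho)
\end{equation}
for every state $\hat\rho$, and there is a state $\hat\sigma$ of two copies of the system, diagonal in a basis of product vectors, such that
\begin{equation}\label{eq:main2}
\Delta\left(\Theta^{\otimes2}(\hat\sigma)\right)\ge\frac{\Delta(\hat\sigma)}{40}\;,\qquad\Delta(\hat\sigma)\ge C\;.
\end{equation}
\begin{proof}
We choose $K=2^{12}$ and an even $q\ge2/\epsilon$.
Then $\ln\kappa<0.041$, so that
\begin{equation}
\frac{\frac12\ln2-2\ln\kappa}{\ln(4K)-2\ln\kappa}>\frac{0.26}{9.71}>\frac1{40}\;.
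\end{equation}
From Theorems \ref{thm:onecopy} and \ref{thm:twocopy} and Remark \ref{rem:basis}, for large $r$ the channel $\Phi$ and the state $\hat\rho_\star$ have all the required properties, except that $A$ and $B$ may have different dimensions.
Let $\Theta$ act on $\mathcal H_A\otimes\mathcal H_B$ as
\begin{equation}
\Theta(\hat\rho):=\frac{\hat{\mathbb I}_A}{|A|}\otimes\Phi\left(\Tr_B\hat\rho\right)\;.
\end{equation}
This channel is unital.
Partial traces do not increase the deficit and maximally mixed factors do not change it, hence \eqref{eq:main1} holds.
We get \eqref{eq:main2} taking as $\hat\sigma$ the tensor product of $\hat\rho_\star$ with the maximally mixed state of the two copies of $B$.
\end{proof}
\end{thm}
\begin{rem}
If $d_\Theta$ is the dimension of the system, \eqref{eq:main1} is the bound \eqref{eq:one} with
\begin{equation}
f(x)=\epsilon\,x+(1-\epsilon)\ln d_\Theta\;.
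\end{equation}
This function is positive, increasing and convex, as Ref.~\cite{dtg} requires.
For $\epsilon<1/40$, the state $\hat\sigma$ violates \eqref{eq:many} by at least $(1/40-\epsilon)\,C$.
The inequality cannot be repaired on separable states by subtracting a universal constant, even if at the same time the slope $\epsilon$ is replaced by any function of $\epsilon$ that vanishes for $\epsilon\to0$.
\end{rem}

Violations are not confined to small slopes:
\begin{thm}[CMOE additivity on separable states: all the slopes]\label{thm:slopes}
Let $\lambda\ge0$.
Consider a finite-dimensional channel $\Psi$ and a number $\beta\in\mathbb R$ such that
\begin{equation}\label{eq:affine1}
S(\Psi(\hat\rho))\ge\lambda\,S(\hat\rho)+\beta
\end{equation}
for every state $\hat\rho$, and consider the inequality
\begin{equation}\label{eq:affine2}
S\left(\Psi^{\otimes2}(\hat\sigma)\right)\ge\lambda\,S(\hat\sigma)+2\beta\;.
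\end{equation}
If $\lambda=0$ or $\lambda\ge1$, then \eqref{eq:affine2} holds for every separable $\hat\sigma$.
If $0<\lambda<1$, then for any $C>0$ there are $\Psi$ and $\beta$ satisfying \eqref{eq:affine1}, and a state $\hat\sigma$ diagonal in a basis of product vectors that violates \eqref{eq:affine2} by at least $C$.
\begin{proof}
The positive cases are standard.
For $\lambda=0$, the claim follows from the concavity of the entropy.
For $\lambda\ge1$, data processing for the mutual information gives $I(B_1:B_2)\le\lambda\,I(A_1:A_2)$, where $A_i$ are the inputs and $B_i$ the outputs.
Hence, for any input,
\begin{equation}
S(B_1B_2)\ge\lambda\left(S(A_1)+S(A_2)-I(A_1:A_2)\right)+2\beta=\lambda\,S(A_1A_2)+2\beta\;.
\end{equation}

Let $0<\lambda<1$.
We choose first $K$ and then $q$ so large that, with $\epsilon:=2/q$,
\begin{equation}\label{eq:choice}
2\ln\kappa\le\frac{1-\lambda}8\ln2\;,\qquad\epsilon\ln(4K)\le\frac{1-\lambda}8\ln2\;,\qquad\epsilon<\lambda\;.
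\end{equation}
We define $0<t<\lambda$ by $\lambda=t+(1-t)\,\epsilon$, and put
\begin{equation}
\Psi(\hat\rho):=t\,\hat\rho\oplus(1-t)\,\Phi(\hat\rho)\;.
\end{equation}
Let $S_0$ be the output entropy of $\Psi$ for the maximally mixed input.
From Theorem \ref{thm:onecopy},
\begin{equation}
S(\Psi(\hat\rho))=S_0-t\,\Delta(\hat\rho)-(1-t)\,\Delta(\Phi(\hat\rho))\ge S_0-\lambda\,\Delta(\hat\rho)\;,
\end{equation}
which is \eqref{eq:affine1} with $\beta=S_0-\lambda\ln|A|$.

Let $\Delta_0$, $\Delta_1$, $\Delta_1'$ and $\Delta_2$ be the deficits of the images of $\hat\rho_\star$ under $\mathrm{id}\otimes\mathrm{id}$, $\Phi\otimes\mathrm{id}$, $\mathrm{id}\otimes\Phi$ and $\Phi\otimes\Phi$.
The state $\Psi^{\otimes2}(\hat\rho_\star)$ is a weighted direct sum of these four images.
From Theorem \ref{thm:twocopy} and \eqref{eq:choice},
\begin{align}
\lambda\,S(\hat\rho_\star)+2\beta-S\left(\Psi^{\otimes2}(\hat\rho_\star)\right)&=(t^2-\lambda)\,\Delta_0+t(1-t)\left(\Delta_1+\Delta_1'\right)+(1-t)^2\,\Delta_2\nonumber\\
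&\ge-(1-t)\,\epsilon\,\Delta_0-2t(1-t)\,r\ln\kappa+(1-t)^2\,\Delta_2-O(\ln r)\nonumber\\
&\ge(1-t)\,r\left(\frac{1-t}2\ln2-2\ln\kappa-\epsilon\ln(4K)\right)-O(\ln r)\nonumber\\
&\ge\frac{(1-\lambda)^2\ln2}4\;r-O(\ln r)\;.
\end{align}
The claim follows with $\hat\sigma=\hat\rho_\star$ and $r$ large.
\end{proof}
\end{thm}

\section{Conclusions}\label{sec:concl}
Theorem \ref{thm:main} sets a limit to the additivity argument of Ref.~\cite{dtg}.
For two copies of a general channel, the argument works when the eigenbasis on the second input depends on a classical label of the first.
When each eigenbasis depends on a label held by the other input, its conclusion can fail by an arbitrarily large amount.
Any proof of \eqref{eq:many} for all the separable inputs of a given family of channels, such as the Gaussian ones, must then use some property of that family.

Theorem \ref{thm:slopes} shows that this failure is due to the entropy constraint.
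It is absent at slope zero, which corresponds to the unconstrained minimum output entropy, and it occurs at every slope strictly between zero and one.

We have not optimized the constant $1/40$, and we do not know whether it can be brought close to $1$, with two copies or with more.
Our channels have very large dimension, and finding a small explicit example remains an open problem.

\appendix
\section{Auxiliary Lemmas}\label{app:lem}
The three Lemmas below are versions of known results.
We prove them in the form that we need.

A $d\times d$ matrix-valued polynomial $F$ on $\C^N$ is \emph{harmonic of bidegree $(m,m)$} if its entries are homogeneous of degree $m$ both in $x$ and in $\bar x$, and have vanishing Laplacian.
Equivalently,
\begin{equation}
F(x)_{hh'}=\sum_{\mathbf i,\mathbf i'}\tau_{h,h',\mathbf i,\mathbf i'}\;x_{i_1}\cdots x_{i_m}\;\bar x_{i'_1}\cdots\bar x_{i'_m}\;,
\end{equation}
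where the \emph{coefficient tensor} $\tau$ is symmetric in $\mathbf i$ and in $\mathbf i'$, and the contraction of an index in $\mathbf i$ with an index in $\mathbf i'$ vanishes.
We denote with $\|\tau\|_{\mathrm E}$ the Euclidean norm of $\tau$, which for $m=0$ is the unnormalized Hilbert--Schmidt norm.
A \emph{flattening} of $\tau$ is a matrix obtained dividing its $2m+2$ indices into row indices and column indices, with $h$ and $h'$ on opposite sides.
We denote with $\|\tau\|_\flat$ the largest operator norm of a flattening.

In the proofs, $z$ is a standard complex Gaussian vector of $\C^N$.
Its direction is uniform and independent of $|z|$, and $\E|z|^{2n}=(N+n-1)!/(N-1)!$.

The first Lemma follows from the spectrum of the Berezin transform \cite{berezin}.
\begin{lem}\label{lem:berezin}
Let $N\ge2$, let $\hat O$ be an operator on $\Sym^k(\C^N)\otimes\C^d$, and let $\varphi(x)=\langle\psi_x|\hat O|\psi_x\rangle$.
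On the unit sphere $\varphi=\sum_{m=0}^k\varphi_m$, where $\varphi_m$ is harmonic of bidegree $(m,m)$, $\varphi_0=\int\varphi(x)\,\mathrm dx$, and
\begin{equation}
\|\varphi_m\|_2^2\le(k/N)^m\,\|\hat O\|_2^2\;.
\end{equation}
\begin{proof}
Summing over the matrix entries, we can assume $d=1$.
On the sphere, the polynomials of bidegree $(k,k)$ form the orthogonal sum of the spaces of harmonic polynomials of bidegree $(m,m)$ with $0\le m\le k$.
These spaces carry inequivalent irreducible representations of the unitary group (Ref.~\cite{rudin}, Chapter 12).
The integral operator with kernel $N_k\,|\langle x,y\rangle|^{2k}$ then acts on the $m$-th space as a scalar $b_m$.

We compute $b_m$ on the harmonic polynomial $(y_1\bar y_2)^m$.
For $|x|=1$, Wick's formula gives
\begin{equation}
\E\left[(z_1\bar z_2)^m\,|\langle x,z\rangle|^{2k}\right]=\frac{(k!)^2}{(k-m)!}\,(x_1\bar x_2)^m\;.
\end{equation}
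Multiplying by $N_k/\E|z|^{2(k+m)}$, we get
\begin{equation}
b_m=\frac{k!}{(k-m)!}\,\frac{(N+k-1)!}{(N+k+m-1)!}\le\left(\frac kN\right)^m\;.
\end{equation}
The Cauchy--Schwarz inequality for the Hilbert--Schmidt product now gives
\begin{equation}
\|\varphi_m\|_2^2=\Tr\left[\hat O\int\overline{\varphi_m(x)}\;|\psi_x\rangle\langle\psi_x|\,\mathrm dx\right]\le\|\hat O\|_2\,\sqrt{b_m}\;\|\varphi_m\|_2\;.
\end{equation}
\end{proof}
\end{lem}

The second Lemma is a noncommutative Khintchine inequality for polynomials in the style of Haagerup and Pisier \cite{hp}.
We prove it with Buchholz's method of pairings \cite{buchholz}.
\begin{lem}\label{lem:chaos}
Let $F$ be harmonic of bidegree $(m,m)$ with coefficient tensor $\tau$, and let $\alpha_m:=m!\,(\E|z|^{4m})^{-1/2}$.
For any even $q\ge2$,
\begin{equation}
\|F\|_2=\frac{\alpha_m}{\sqrt d}\,\|\tau\|_{\mathrm E}\;,\qquad\|F\|_q\le q^m\,\alpha_m\,\|\tau\|_\flat\;.
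\end{equation}
\begin{proof}
From homogeneity and Jensen's inequality,
\begin{equation}\label{eq:radial}
\frac1d\,\E\Tr\left(F(z)F(z)^\dag\right)^{q/2}=\E|z|^{2mq}\;\|F\|_q^q\ge\left(\E|z|^{4m}\right)^{q/2}\|F\|_q^q\;,
\end{equation}
with equality for $q=2$.
Wick's formula writes the left-hand side as a sum over the $(qm)!$ pairings of the $qm$ variables $z$ with the $qm$ variables $\bar z$.
Since $F$ is harmonic, a pairing with a pair inside one of the $q$ factors gives zero.
For $q=2$ there remain $(m!)^2$ pairings, each equal to $\|\tau\|_{\mathrm E}^2/d$, and the first claim follows.

For general $q$, we fix a pairing with no pair inside a factor.
For $0\le p\le q$, let $\mathcal K_p$ be the tensor product of $\C^d$ with one copy of $\C^N$ for each pair that joins one of the first $p$ factors to one of the last $q-p$.
In particular, $\mathcal K_0=\mathcal K_q=\C^d$.
The pairing contributes $\Tr[L_1\cdots L_q]/d$, where $L_p:\mathcal K_p\to\mathcal K_{p-1}$ is defined as follows.
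It acts as the identity on the pairs that do not touch the $p$-th factor.
On the other spaces it acts as the coefficient tensor of that factor.
Its rows are labeled by the left matrix index and the indices paired with earlier factors, and its columns by the right matrix index and the indices paired with later factors.
This is a flattening of $\tau$ or of $\bar\tau$, hence $\|L_p\|\le\|\tau\|_\flat$.

The left-hand side of \eqref{eq:radial} is then at most $(qm)!\,\|\tau\|_\flat^q$.
The second claim follows from the multinomial bound $(qm)!\le q^{qm}\,(m!)^q$.
\end{proof}
\end{lem}

The last Lemma is the simplest commutative case of the inequality of Ref.~\cite{rx}.
\begin{lem}\label{lem:smooth}
Let $\xi$ be a bounded real random variable with zero mean, let $c\in\mathbb R$, and let $q\ge2$ be even.
Then $\|c+\xi\|_q^2\le c^2+(q-1)\,\|\xi\|_q^2$.
\begin{proof}
We can assume $c\ne0$.
The function $\phi(t):=\|c+t\,\xi\|_q^2$ is then positive and smooth, with $\phi(0)=c^2$ and $\phi'(0)=0$.
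The concavity of $x\mapsto x^{2/q}$ and H\"older's inequality give
\begin{equation}
\phi''(t)\le2\,(q-1)\,\|c+t\,\xi\|_q^{2-q}\;\E\left[(c+t\,\xi)^{q-2}\,\xi^2\right]\le2\,(q-1)\,\|\xi\|_q^2\;.
\end{equation}
The claim follows integrating twice from $t=0$ to $t=1$.
\end{proof}
\end{lem}

\end{document}
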